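\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ztr}{Z_{\rm tr}}
\newcommand{\bA}{\bar{\mathbf A}}
\newcommand{\bB}{\bar{\mathbf B}}
\newcommand{\bC}{\bar{\mathbf C}}

\title{A Short Stability Proof for Data-driven Control Against\\
False Data Injection Attacks of Small Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
False data injection (FDI) attacks on the actuators can turn a linear plant
into a switched system with unknown modes. Liu, Li, Sun, Deng, Wang and Chen
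proposed a controller for this setting that solves two semi-definite programs
(SDPs) at each step. Their main result is recursive feasibility and exponential
stability for attacks that are weak enough and switch slowly enough. This paper
gives a short proof that also removes the condition on switching. For a
controllable plant, noise-free data with a persistently exciting offline input,
and attacking power below an explicit threshold, a midpoint inequality keeps all
online gains near one fixed gain. A single quadratic Lyapunov function then
serves all modes and all times. The first SDP generally has no minimizer, so its
output needs an interpretation. The proof covers its minimizers when they exist,
the minimizers under any additional convex constraints that retain the offline
uncertainty ball, and their limits.
\end{abstract}

\section{Introduction}

\emph{Background and motivation:}
An attacker who adds a state-dependent signal to the control input changes the
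dynamics seen by the controller. \citet{liu} counter such attacks by redesigning
the feedback gain after every sample. One SDP encloses in a matrix ellipsoid the
systems that explain the data, and a second SDP computes a robust gain of linear
quadratic regulator (LQR) type for that ellipsoid. Their Theorem~3.1 concerns
feasibility and the individual gains, and their Theorem~3.2 concerns exponential
stability. We give a simpler proof of both.

\emph{Literature review:}
The two SDPs build on \citet{bisoffi} and \citet{depersis}. Online redesign for
switched systems was studied earlier by \citet{rotulo}. The proof in
\citet{liu}, which is the only one known to us, introduces a ball, an auxiliary
SDP and an LQR problem for each mode. It then applies Petersen's lemma, treats
two cases according to the size of the multiplier, and joins the Lyapunov
functions of the modes by an average dwell-time estimate.

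Adaptive control suggests another route, which is to show that the gain hardly
moves. \citet{cohen19} follow it for a relaxed LQR program by studying its dual.
\citet{bartos} follow it for time-varying plants in a small parameter set by
differentiating the Riccati equation. We borrow this strategy. Those estimates
do not apply as they stand, because the program considered here has a different
constraint and a nonsmooth term in its cost.

\emph{Contributions:}
We compare every online program with one nominal program, that of the healthy
plant. The argument has three components.
\begin{itemize}
\item[c1)] One directional derivative of $\log\det$ shows that the ellipsoid
lies within $O(\delta)$ of the healthy plant, where $\delta$ is the attacking
power;
\item[c2)] for small $\delta$, rescaling the nominal solution gives feasibility,
and a midpoint inequality puts every optimal gain within $O(\sqrt\delta)$ of the
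nominal gain; and,
\item[c3)] the nominal Lyapunov inequality absorbs this error, which gives the
decay rate set in the design under arbitrary switching.
\end{itemize}
Petersen's lemma, the mode-dependent programs, the case distinction and the
dwell-time estimate all disappear. No duality or Riccati theory takes their
place.

Two points about the original result should be noted. First, its ellipsoid SDP
is unbounded whenever the latest state-input pair is nonzero.
Definition~\ref{def:adm} gives this step a meaning that includes the literal one
whenever a minimizer exists. Second, the original proof infers that the
ellipsoids are small from their boundedness, and that the gains used within a
mode share a Lyapunov matrix from their individual stability. Neither inference
is automatic (Section~\ref{sec:ex}); c1)--c3) prove what is needed in their
place.

Several ingredients are familiar. The derivative in c1) is the optimality
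condition used in design of experiments \citep{kiefer}. Rescaling between ideal
and perturbed LQR programs is an idea of \citet{depersis}, and \citet{liu} also
rescale an LQR solution. For the plain LQR cost, quadratic growth in the gain
follows from the cost-difference identity of \citet{fazel}; the midpoint argument
accommodates the nonsmooth term. The passage from a trace bound to a contraction
is as in \citet[Lemma~4.3]{cohen18}.

\emph{Notation:}
A prime denotes transposition and $\dagger$ the pseudo-inverse. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius
norm, and $\preceq$ for the semi-definite order. LMI stands for linear matrix
inequality. All references to \citet{liu} concern the arXiv version.

\section{Preliminaries and Problem Formulation}

\subsection{Healthy System}

The plant is $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb R^n$ and
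$u(t)\in\mathbb R^m$. Put $d:=n+m$ and $\Ztr:=[A~~B]'$.

\begin{assumption}[Controllability]\label{as:ctrl}
The pair $(A,B)$ is controllable.
\end{assumption}

\begin{assumption}[Offline data]\label{as:data}
An attack-free trajectory has been recorded whose input is persistently exciting
of order $n+1$, meaning that its block Hankel matrix of depth $n+1$ has full row
rank.
\end{assumption}

Let the columns of $U_0$, $X_0$ and $X_1$ be the recorded inputs, states and
successor states. Under these two assumptions $W_0:=[X_0'~~U_0']'$ has rank $d$
\citep[Corollary~2]{willems}. Hence the controller can compute
$\Ztr=(X_1W_0^\dagger)'$. The offline data have no other role.

\subsection{Switched FDI Attack}

At time $t$ the attacker picks a mode $j=\sigma(t)$ from a finite set
$\mathcal M$ and adds $D_a^jK_a^jx(t)$ to the commanded input $u(t)$. Here
$D_a^j$ selects the channels and $K_a^j$ is the attack gain. The controller knows
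neither these matrices nor $\sigma$.

\begin{assumption}[Attacking power]\label{as:power}
A bound $\phi$ is known with $\|D_a^jK_a^j\|\le\phi$ for all $j\in\mathcal M$. We
write $\delta:=\phi\|B\|$.
\end{assumption}

\subsection{System Remodeling and Problem Formulation}

With $A_j:=A+BD_a^jK_a^j$, the closed loop is
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\qquad u(t)=K(t)x(t)\ \text{ for }t\ge1,
\end{equation}
where $x(0)$ and $u(0)$ are arbitrary. Each $Z_j:=[A_j~~B]'$ lies in the ball
$\mathcal B^\delta:=\{Z:\|Z-\Ztr\|\le\delta\}$. \citet{liu} further assume that
every $(A_j,B)$ is controllable and that $\sigma$ has an average dwell-time. We
need neither assumption.

\begin{problem}
Under Assumptions~\ref{as:ctrl}--\ref{as:power}, show that for small $\delta$ the
controller described below is defined at all times and stabilizes
\eqref{eq:sys} exponentially.
\end{problem}

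\section{Data-driven Control Against FDI}

\subsection{Data-driven Control Strategy}

Fix $t\ge1$, let $w:=[x(t-1)'~~u(t-1)']'$, and define
\[
\Pi_1:=\begin{bmatrix}\Ztr'\Ztr-\delta^2I&-\Ztr'\\-\Ztr&I\end{bmatrix},\qquad
\Pi_2:=\begin{bmatrix}x(t)\\-w\end{bmatrix}\begin{bmatrix}x(t)\\-w\end{bmatrix}'.
\]
With the abbreviation $\bC:=\bB'\bA^{-1}\bB-I$, the first SDP is
\begin{equation}\label{eq:ell}
\min_{\bA\succ0,\ \bB,\ \tau_1,\tau_2\ge0}\ -\log\det\bA
\qquad\text{s.t.}\qquad
\begin{bmatrix}\bC&\bB'\\ \bB&\bA\end{bmatrix}\preceq\tau_1\Pi_1+\tau_2\Pi_2 .
\end{equation}
Its constraint is a Schur complement of the LMI (13c) of \citet{liu}, so its
feasible set is convex. A feasible point describes the ellipsoid
\[
\{\zeta+R^{1/2}\Theta:\|\Theta\|\le1\},\qquad
\zeta:=-\bA^{-1}\bB,\quad R:=\bA^{-1}.
\]
The matrix $Z=Z_{\sigma(t-1)}$ lies in $\mathcal B^\delta$ and satisfies
$Z'w=x(t)$. Multiplying the constraint by $[I~~Z']$ on the left and by its
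transpose on the right gives $(Z-\zeta)'\bA(Z-\zeta)\preceq I$. Thus
\begin{equation}\label{eq:contain}
Z_{\sigma(t-1)}=\zeta+R^{1/2}\Theta\quad\text{for some }\|\Theta\|\le1 .
\end{equation}
For $\delta>0$, the ball $\mathcal B^\delta$ itself corresponds to
$(\bA,\bB,\tau_1,\tau_2)=\delta^{-2}(I,-\Ztr,1,0)$, which satisfies the
constraint with equality. We call this the \emph{ball point}.

Since \eqref{eq:ell} has no minimizer when $w\ne0$ (Section~\ref{sec:ex1}), we
specify what may be used as its output.

\begin{definition}[Admissible pair]\label{def:adm}
For $\delta>0$, a pair $(\zeta,R)$ is \emph{admissible} at time $t$ if it comes
from a minimizer of $-\log\det\bA$ over some convex subset of the feasible set of
\eqref{eq:ell} that contains the ball point, or if it is a limit of such pairs.
For $\delta=0$, the admissible pair is $(\Ztr,0)$.
\end{definition}

The subset may be the whole feasible set, so any minimizer of \eqref{eq:ell}
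qualifies. It may also be cut out by $\tau_1,\tau_2\le N$ for any
$N\ge\delta^{-2}$, and then a minimizer always exists (Section~\ref{sec:ex1}).
Limit points as $N\to\infty$ qualify as well. The choice may change with $t$.

Given $\epsilon_1\in(0,1)$ and $\epsilon_2>0$, the second SDP
\citep[(16)]{liu} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\gamma,\,P\succ0,\,Y,\,L,\,Q}\ \gamma\qquad\text{s.t.}\quad
&\begin{bmatrix}-\epsilon_1P-\bC&0&\bB'\\0&-P&[P~~Y']\\
\bB&[P~~Y']'&-\bA\end{bmatrix}\preceq0,\qquad
\begin{bmatrix}L&Y\\Y'&P\end{bmatrix}\succeq0,\\
&\begin{bmatrix}Q&I\\I&P\end{bmatrix}\succeq0,\qquad
\Tr P+\Tr L+\epsilon_2\|Q\|\le\gamma .
\end{aligned}
\end{equation}
Put $K:=YP^{-1}$ and $W:=[I~~K']'P^{1/2}$. The second and third constraints say
$L\succeq KPK'$ and $Q\succeq P^{-1}$, so the least $\gamma$ for given $(P,K)$ is
\[
J(P,K):=\Tr P+\Tr(KPK')+\epsilon_2\|P^{-1}\| .
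\]
In the first constraint, take the Schur complement of $-\bA$, change the sign,
and apply the congruence $\operatorname{diag}(I,P^{-1/2})$. This turns
\eqref{eq:sdp} into the equivalent program
\begin{equation}\label{eq:red}
\min_{P\succ0,\,K}\ J(P,K)\qquad\text{s.t.}\qquad
\begin{bmatrix}\epsilon_1P-I&\zeta'W\\W'\zeta&I-W'RW\end{bmatrix}\succeq0 ,
\end{equation}
which is also the form to use when $R$ is singular.

Clearly $\|W\|^2\le J(P,K)$, and $J(sP,K)\le sJ(P,K)$ for $s\ge1$. The upper left
block in \eqref{eq:red} forces $P\succeq I$, so every feasible pair satisfies
\begin{equation}\label{eq:bounds}
I\preceq P\preceq J(P,K)\,I,\qquad\|K\|^2\le J(P,K).
\end{equation}
The feasible sublevel sets of $J$ are therefore compact, and \eqref{eq:red} has a
minimizer whenever it is feasible.

\begin{algo}[\citealp{liu}, read with Definition~\ref{def:adm}]\label{alg}
Compute $\Ztr$ offline. At each $t\ge1$, take an admissible pair $(\zeta,R)$,
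find any minimizer $(P(t),K(t))$ of \eqref{eq:red}, and apply $u(t)=K(t)x(t)$.
\end{algo}

\subsection{Theoretical Guarantees}

Fix any $\underline\epsilon_1\in(0,1)$ and $\epsilon_2>0$. By controllability,
there is a gain $K_{\rm d}$ for which $F_{\rm d}:=A+BK_{\rm d}$ is nilpotent.
Define
\begin{equation}\label{eq:const}
P_{\rm d}:=\sum_{k=0}^{n-1}\frac{F_{\rm d}^k(F_{\rm d}^k)'}{\underline\epsilon_1^{\,k+1}},\quad
\Gamma:=J(P_{\rm d},K_{\rm d})\ge1,\quad
z:=1+\|\Ztr\|,\quad
\bar\delta:=\frac1{576\sqrt d\,\Gamma^{9/2}z^4}.
\end{equation}
These quantities depend on neither the attack nor the initial conditions.

\begin{theorem}\label{thm:feas}
Let Assumptions~\ref{as:ctrl}--\ref{as:power} hold with
$\delta\in[0,\bar\delta)$, and let $\epsilon_1\in[\underline\epsilon_1,1)$. Run
Algorithm~\ref{alg} on \eqref{eq:sys} with any $x(0)$, $u(0)$ and $\sigma$. Then
the second SDP is feasible and has a minimizer at every $t\ge1$. Moreover:
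\begin{itemize}
\item[s1)] There is a matrix $P_0$ with $I\preceq P_0\preceq\Gamma I$ such that
\[
(A_j+BK(t))P_0(A_j+BK(t))'\preceq\epsilon_1P_0
\qquad\text{for all }j\in\mathcal M,\ t\ge1 .
\]
In particular, every $K(t)$ stabilizes every mode.
\item[s2)] $\|K(t)\|\le\sqrt{2\Gamma}$ for all $t\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first bound the ellipsoid and study the program of the healthy plant. We then
treat the online program as a perturbation of the latter.

\medskip\noindent\emph{i) Size of the ellipsoid.}
Let $\bA$ belong to a minimizer as in Definition~\ref{def:adm}. Moving towards
the ball point cannot increase $\log\det\bA$, so
\[
0\ge\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}
\log\det\big(\bA+s(\delta^{-2}I-\bA)\big)=\delta^{-2}\Tr R-d .
\]
Together with \eqref{eq:contain} and $Z_{\sigma(t-1)}\in\mathcal B^\delta$, this
gives
\begin{equation}\label{eq:small}
\|R\|\le d\delta^2,\qquad\|\zeta-\Ztr\|\le(1+\sqrt d)\,\delta .
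\end{equation}
These bounds pass to limits and are trivial for $\delta=0$. Hence they hold for
all admissible pairs.

\medskip\noindent\emph{ii) The nominal program.}
For $(\zeta,R)=(\Ztr,0)$, the constraint of \eqref{eq:red} is equivalent to
\begin{equation}\label{eq:nom}
(A+BK)P(A+BK)'+I\preceq\epsilon_1P .
\end{equation}
The pair $(P_{\rm d},K_{\rm d})$ satisfies it, because
$F_{\rm d}P_{\rm d}F_{\rm d}'+I=\underline\epsilon_1P_{\rm d}$. So this program
has a minimizer $(P_0,K_0)$ with cost $J_0\le\Gamma$, and
$I\preceq P_0\preceq\Gamma I$ by \eqref{eq:bounds}. We claim that
\begin{equation}\label{eq:growth}
\|K-K_0\|^2\le2\big(J(P,K)-J_0\big)
\quad\text{whenever $(P,K)$ satisfies \eqref{eq:nom}.}
\end{equation}
Define a midpoint $(\hat P,\hat K)$ by $2\hat P=P+P_0$ and
$2\hat K\hat P=KP+K_0P_0$. It satisfies \eqref{eq:nom}, since a Schur complement
makes \eqref{eq:nom} an LMI in $(P,KP)$. Expanding the right-hand side verifies
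the identity
\[
KPK'+K_0P_0K_0'-2\hat K\hat P\hat K'
=(K-\hat K)P(K-\hat K)'+(K_0-\hat K)P_0(K_0-\hat K)' .
\]
As $P,P_0\succeq I$, its trace is at least
$\|K-\hat K\|_F^2+\|K_0-\hat K\|_F^2\ge\frac12\|K-K_0\|^2$. The remaining part
$\Tr P+\epsilon_2/\lambda_{\min}(P)$ of $J$ is convex in $P$. Therefore
\[
2J_0\le2J(\hat P,\hat K)\le J(P,K)+J_0-\tfrac12\|K-K_0\|^2,
\]
which is \eqref{eq:growth}.

\medskip\noindent\emph{iii) Feasibility and statement s2).}
Put $\eta:=2\sqrt{\Gamma d}\,\delta$ and $\theta:=4\Gamma z^2\eta$. The condition
$\delta<\bar\delta$ gives
\begin{equation}\label{eq:theta}
\delta\le\eta\le\theta<\frac1{72\Gamma^3z^2}<\frac12 .
\end{equation}
Consider any pair with $J(P,K)\le2\Gamma$. By \eqref{eq:small},
$\|W'RW\|\le\eta/2$ and $\|\zeta-\Ztr\|\le\eta$. Hence the constraint of
\eqref{eq:red} is equivalent to
\[
\zeta'W(I-W'RW)^{-1}W'\zeta+I\preceq\epsilon_1P,
\]
and the inverse is within $\eta$ of $I$. Replacing it by $I$ changes the left
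side by at most $2\Gamma z^2\eta$ in norm. Then replacing $\zeta$ by $\Ztr$
changes it by at most $2\Gamma(2z-1)\eta\le2\Gamma z^2\eta$. For pairs of cost at
most $2\Gamma$, the online constraint thus reads
\begin{equation}\label{eq:pert}
(A+BK)P(A+BK)'+I+E\preceq\epsilon_1P,\qquad E=E(P,K),\quad\|E\|\le\theta .
\end{equation}
The pair $((1+\theta)P_0,K_0)$ has cost at most $(1+\theta)J_0\le2\Gamma$.
Multiplying \eqref{eq:nom} by $1+\theta$ shows that it satisfies
\eqref{eq:pert}. So \eqref{eq:red} is feasible and has a minimizer, and every
minimizer has cost at most $(1+\theta)J_0$. Now \eqref{eq:bounds} gives s2).

\medskip\noindent\emph{iv) Statement s1).}
Since $(P(t),K(t))$ satisfies \eqref{eq:pert}, the pair $(P(t)/(1-\theta),K(t))$
satisfies \eqref{eq:nom}. By \eqref{eq:growth},
\[
\|K(t)-K_0\|^2\le2\Big(\frac{1+\theta}{1-\theta}-1\Big)J_0\le8\Gamma\theta .
\]
Write $A_j+BK(t)=F_0+\Delta$ with $F_0:=A+BK_0$. By \eqref{eq:theta},
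\[
\|\Delta\|\le\delta+\|B\|\sqrt{8\Gamma\theta}\le z\sqrt{8\Gamma\theta}
\le\frac1{3\Gamma}.
\]
From $F_0P_0F_0'\preceq P_0\preceq\Gamma I$ we get $\|F_0P_0\|\le\Gamma$.
Consequently,
\[
(F_0+\Delta)P_0(F_0+\Delta)'
\preceq F_0P_0F_0'+\Gamma\big(2\|\Delta\|+\|\Delta\|^2\big)I
\preceq F_0P_0F_0'+I\preceq\epsilon_1P_0 .\qedhere
\]
\end{proof}

\begin{remark}[Parameter $\epsilon_2$]
The threshold $\bar\delta$ depends on the design constant $\epsilon_2$. For
feasibility, boundedness of $K(t)$ and stabilization of the last observed mode,
one threshold serves all $\epsilon_2>0$. Indeed, compute $\Gamma$ and
$\bar\delta$ with $\epsilon_2=1$. The candidate in iii) remains feasible for any
$\epsilon_2$, with cost at most $2\Gamma+\epsilon_2$, and this bounds
$\|K(t)\|^2$. Next take $\Theta$ from \eqref{eq:contain}, which also passes to
limits, and add
\[
\begin{bmatrix}I&\Theta'R^{1/2}W\\W'R^{1/2}\Theta&W'RW\end{bmatrix}\succeq0
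\]
to the constraint of \eqref{eq:red}. A Schur complement gives
$Z_{\sigma(t-1)}'WW'Z_{\sigma(t-1)}\preceq\epsilon_1P(t)$, so $K(t)$ stabilizes
mode $\sigma(t-1)$.
\end{remark}

Because $P_0$ depends on neither the mode nor the time, switching instants need
no separate treatment.

\begin{theorem}\label{thm:stab}
Under the hypotheses of Theorem~\ref{thm:feas}, the closed loop is exponentially
stable for every switching signal. For all $t\ge1$,
\[
\|x(t)\|\le\sqrt\Gamma\,\epsilon_1^{(t-1)/2}\|x(1)\|
\le z\sqrt\Gamma\,\epsilon_1^{(t-1)/2}\big(\|x(0)\|+\|u(0)\|\big).
\]
\end{theorem}

\begin{proof}
Statement s1) says that
$\|P_0^{-1/2}(A_j+BK(t))P_0^{1/2}\|\le\sqrt{\epsilon_1}$. Hence
$\|P_0^{-1/2}x(t+1)\|\le\sqrt{\epsilon_1}\,\|P_0^{-1/2}x(t)\|$ for $t\ge1$.
Iterating and using $I\preceq P_0\preceq\Gamma I$ gives the first inequality. The
second follows from $\|Z_{\sigma(0)}\|\le z$.
\end{proof}

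\begin{remark}[The original statements]
Theorem~3.1 of \citet{liu} asserts that, for some $\bar\delta>0$ and
$\underline\epsilon_1\in(0,1)$, all $\delta<\bar\delta$ and
$\epsilon_1\in(\underline\epsilon_1,1)$ give a solvable second SDP at all times,
with bounded gains that stabilize the active mode. Theorem~\ref{thm:feas} proves
this for every $\underline\epsilon_1$. Their Theorem~3.2 asserts exponential
stability for small $\delta$ and average dwell-time above some $\bar\tau\ge2$.
Theorem~\ref{thm:stab}, with $\underline\epsilon_1=\epsilon_1$, proves this for
all design constants and any $\bar\tau$. Their final estimate has the form
$C\beta^t\|x(0)\|$, with $u(0)$ absorbed in $C$. It follows from ours when
$x(0)\ne0$, and no such estimate is possible when $x(0)=0\ne Bu(0)$.
\end{remark}

\section{Examples}\label{sec:ex}

The following two computations explain Definition~\ref{def:adm} and the role of
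the common matrix $P_0$.

\subsection{Ellipsoids of Vanishing Volume}\label{sec:ex1}

Let $\delta>0$. For $0<\tau_1\le\delta^{-2}$ and $\tau_2\ge0$, set
\[
\bA=\tau_1I+\tau_2ww',\qquad\bB=-\tau_1\Ztr-\tau_2wx(t)',\qquad
S=\tau_1\Ztr'\Ztr+\tau_2x(t)x(t)'.
\]
The constraint of \eqref{eq:ell} reduces to $\bC\preceq S-\tau_1\delta^2I$. It
holds because
$\left[\begin{smallmatrix}S&\bB'\\ \bB&\bA\end{smallmatrix}\right]$ is a sum of
two Gram matrices, so that $\bB'\bA^{-1}\bB\preceq S$. If $w\ne0$, then
$\det\bA=\tau_1^{d-1}(\tau_1+\tau_2\|w\|^2)\to\infty$ as $\tau_2\to\infty$. Thus
\eqref{eq:ell} is unbounded below.

A low objective value alone is no substitute for optimality. Suppose also that
$n\ge2$ and $\tau_1<1$. A feasible pair of \eqref{eq:red} would satisfy
$G'RG\preceq P^{-1}\preceq I$, where $G:=[I~~K']'$. But a unit vector $a$ with
$w'Ga=0$ gives $a'G'RGa=\|Ga\|^2/\tau_1>1$. So, however small $\delta$ is, there
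are feasible ellipsoids of arbitrarily small volume for which the second SDP is
infeasible.

On the other hand, under the caps $\tau_1,\tau_2\le N$ with $N\ge\delta^{-2}$,
the minimum is attained for every $w$. The lower right block of the constraint
gives $\bA\preceq N(I+ww')$, and comparison with the ball point lets us require
$\det\bA\ge\delta^{-2d}$. This confines $\bA$ to a compact set of positive
definite matrices, and \eqref{eq:contain} then bounds $\bB=-\bA\zeta$. We are
left with a continuous function on a nonempty compact set.

\subsection{Stabilizing Gains Without a Common Lyapunov Function}

Take $A=0$ and $B=I$ in dimension two, with no attack, and let
$K_1=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$ and $K_2=K_1'$.
Each gain makes the closed loop nilpotent. Alternating them is unstable, since
$K_1K_2=\operatorname{diag}(4,0)$. Bounded and individually stabilizing gains
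therefore do not ensure stability, even within one mode. In
Algorithm~\ref{alg}, optimality excludes this behavior through
\eqref{eq:growth}.

\section{Conclusions}

For attacks of power below $\bar\delta$, and with the ellipsoid step read as in
Definition~\ref{def:adm}, the feasibility and stability guarantees of
\citet{liu} follow from a comparison with one nominal program, and they hold
under arbitrary switching. Like the original theorems, this is a result about
sufficiently weak attacks. The threshold \eqref{eq:const} can be computed from
the offline data, but it is conservative, and nothing is claimed above it.

\end{document}
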